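# Tracking Is Optimistic: A Short Regret Analysis for Factored-Reward Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Factored-Reward Bandit (FRB), a decision has several components, each returns its own noisy observation, and the reward is the product of these observations. Mussi et al. (2024) proved that their algorithm `F-Track` attains the asymptotic regret constant defined by a linear program. We give a short, elementary proof of this theorem for the same algorithm, parameters, and subgaussian instances. The main observation is that the tracking rule always satisfies an upper-confidence-bound inequality, however wrong its initial estimates are. With this inequality and a rescaling of the linear program, the proof needs no rearrangement inequality, no control of estimated orderings, and no case analysis of misidentified components. Its only concentration tool is the Chernoff bound at a fixed sample size.

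## 1. Introduction

Many sequential decisions consist of several choices whose effects multiply. A seller who sets a price and an advertising budget, for instance, observes a conversion rate and a number of visitors, and sales are their product. Motivated by this example, Mussi et al. (2024) introduced *Factored-Reward Bandits* (FRBs). Unlike in the factored bandits of Zimmert & Seldin (2018), the learner sees the effect of each choice separately.

Because effects multiply, it is cheaper to explore poor choices together than one at a time. The least cost of exploration is the value $\underline C(\boldsymbol\nu)$ of a Linear Program (LP). The main theorem of Mussi et al. (2024, Theorem 5.1) states that `F-Track`, which estimates this LP and follows its solution, has asymptotic regret $\underline C(\boldsymbol\nu)\log T$.

Their proof starts from an explicit solution of the LP, obtained from a rearrangement inequality. When the initial estimates are accurate, it shows that two levels of sorting in this solution are stable. When they are not, it treats three cases, according to which components and gaps were misjudged. It also relies on two concentration arguments based on peeling. We show that none of these steps is needed.

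**Contributions** We reprove the theorem at full strength, without using any result of Mussi et al. (2024).

- In Section 2, we recall the setting.
- In Section 3, we recall the LP. For context, we give short proofs of its lower-bound property (Theorem 3.1) and its explicit solution (Theorem 3.2). The proof of the main theorem uses neither.
- In Section 4, we bound the regret of `F-UCB`, the fallback of `F-Track` (Theorem 4.1).
- In Section 5, we present the main theorem (Theorem 5.1). The new step is the deterministic inequality (5), which lets us analyze tracking as if it were UCB.

Appendix A discusses earlier work and the ideas we borrow. Appendix B contains complete proofs.

## 2. Factored-Reward Bandits

In this section, we fix the model and the notation. We write $[\![n]\!]=\{1,\dots,n\}$.

**Problem Formulation** In each round $t\in[\![T]\!]$, the learner pulls an action vector $\mathbf a(t)\in\mathcal A=[\![k_1]\!]\times\dots\times[\![k_d]\!]$, where $k_i\ge2$. For each $i\in[\![d]\!]$, it observes an independent sample from $\nu_{i,a_i(t)}$. The reward is the product of the $d$ samples. The distribution $\nu_{i,j}$ of *component* $(i,j)$ has mean $\mu_{i,j}\in[0,1]$ and is $\sigma^2$-subgaussian, with $\sigma>0$ known. There are $K=\sum_ik_i$ components.

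We regard the samples of each component as drawn in advance, and let $\bar\mu_{i,j}[n]$ be the average of the first $n$. The Chernoff bound gives, for $u>0$,

$$\mathbb P\big(|\bar\mu_{i,j}[n]-\mu_{i,j}|>u\big)\le2e^{-nu^2/(2\sigma^2)}.\tag{1}$$

Within a round, $N_{\mathbf a}$ and $N_{i,j}=\sum_{\mathbf a:a_i=j}N_{\mathbf a}$ count the pulls made before that round. The final counts are $N_{\mathbf a}(T)$ and $N_{i,j}(T)$.

**Learning Problem** Let $\mu_i^*=\max_j\mu_{i,j}$. The gaps and the regret are

$$\Delta_{i,j}=\mu_i^*-\mu_{i,j},\qquad\Delta_{\mathbf a}=\prod_i\mu_i^*-\prod_i\mu_{i,a_i}\in[0,1],\qquad R_T=\sum_{\mathbf a}N_{\mathbf a}(T)\Delta_{\mathbf a}.$$

Mussi et al. (2024, Theorem 3.3) define $\underline C(\boldsymbol\nu)$ for instances with a unique optimal vector $\mathbf a^*$, so uniqueness is a standing assumption here too. It implies $\mu_i^*>0$ for every $i$. Let $\mathcal S=\{(i,j):j\ne a_i^*\}$ be the set of suboptimal components, and let $\Delta=\min_{(i,j)\in\mathcal S}\Delta_{i,j}>0$. Asymptotic notation refers to $T\to\infty$ on a fixed instance $\boldsymbol\nu$.

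## 3. Regret Lower Bound

In this section, we define the constant in the main theorem and recall its meaning. For *demands* $\ell\in[0,\infty)^{\mathcal S}$, let

$$V(\ell)=\min\Big\{\sum_{\mathbf a\ne\mathbf a^*}L_{\mathbf a}\Delta_{\mathbf a}\ :\ L\ge0,\ \ \sum_{\mathbf a:a_i=j}L_{\mathbf a}\ge\ell_{i,j}\ \ \forall(i,j)\in\mathcal S\Big\}.\tag{2}$$

By definition, $V$ is nondecreasing and $V(\lambda\ell)=\lambda V(\ell)$ for $\lambda>0$. The constant of Mussi et al. (2024) is

$$\underline C=\underline C(\boldsymbol\nu)=V(\ell^*),\qquad\ell^*_{i,j}=2\sigma^2/\Delta_{i,j}^2.$$

### 3.1. Instance-Dependent Lower Bound

An algorithm is *consistent* on an instance if $\mathbb E[R_T]=o(T^p)$ for every $p>0$. The next result is Theorem 3.3 of Mussi et al. (2024), with the hypotheses used in their proof made explicit.

**Theorem 3.1** (Instance-Dependent Lower Bound). *Let $\nu_{i,j}=\mathcal N(\mu_{i,j},\sigma^2)$. Consider an algorithm that is consistent on $\boldsymbol\nu$ and on the Gaussian instances obtained by raising one suboptimal mean $\mu_{i,j}$ slightly above $\mu_i^*$. Then $\liminf_{T\to\infty}\mathbb E[R_T]/\log T\ge\underline C$.*

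*Proof Sketch.* A change of measure forces about $\ell^*_{i,j}\log T$ pulls of each suboptimal component. Monotonicity and homogeneity of $V$ convert this into a regret bound. □

### 3.2. Explicit Solution

For each dimension $i$, cut $[0,\infty)$ into consecutive intervals of lengths $\ell_{i,j}$, labeled by $j\ne a_i^*$ in nondecreasing order of $\mu_{i,j}$. Label the remaining half-line $a_i^*$. Let $\mathbf v(s)$ be the vector of labels at position $s$. The *sorted schedule* of Mussi et al. (2024, Theorem 3.4) takes $L_{\mathbf a}$ to be the length of $\{s:\mathbf v(s)=\mathbf a\}$. It meets every demand exactly.

**Theorem 3.2** (Optimality of the Sorted Schedule). *For any nonnegative means and demands, the sorted schedule solves (2). That is, $V(\ell)=\int_0^\infty\Delta_{\mathbf v(s)}\,\mathrm ds$.*

*Proof Sketch.* Viewing each product as the volume of a box turns the cost into an integral of masses of unions. A union is smallest when its sets are nested, and sorting makes them nested. □

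## 4. The Recovery Algorithm

In this section, we treat `F-UCB`. In round $t$ and in each dimension $i$, it selects a $j$ that maximizes

$$U_{i,j}=\bar\mu_{i,j}[N_{i,j}]+\sigma\sqrt{\alpha\log t/N_{i,j}},$$

where $\alpha>2$ and untried components have index $+\infty$. We only need its regret to be logarithmic.

**Theorem 4.1** (Logarithmic Regret of `F-UCB`). *The expected regret of `F-UCB` over at most $T$ rounds is $\mathcal O(\log T)$.*

*Proof Sketch.* We apply the usual UCB argument (Auer et al., 2002) in each dimension. □

## 5. Asymptotic Instance-Dependent Optimality of `F-Track`

In this section, we state the algorithm of Mussi et al. (2024) and the main theorem. For a constant $c\ge0$, the parameters are

$$\begin{gathered}f_T(\delta)=\Big(1+\frac1{\log T}\Big)\Big(c\log\log T+\log\frac1\delta\Big),\qquad f=f_T(1/T),\qquad g=f_T(1/\log T),\\ N_0=\big\lceil\sqrt{\log T}\big\rceil,\qquad\epsilon_T=\sqrt{2\sigma^2g/N_0}.\end{gathered}\tag{3}$$

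**Algorithm 1: `F-Track`.**

1. *Warm-up.* For $T_0=N_0\max_ik_i$ rounds, cycle through the options of every dimension. Let $\tilde\mu_{i,j}$ be the resulting empirical means, and let $\hat a_i\in\arg\max_j\tilde\mu_{i,j}$ be the *leader* of dimension $i$. Set
$$\hat\Delta_{i,j}=\tilde\mu_{i,\hat a_i}-\tilde\mu_{i,j},\qquad\hat\Delta_{\mathbf a}=\prod_i\tilde\mu_{i,\hat a_i}-\prod_i\tilde\mu_{i,a_i},\qquad\hat N_{i,j}=\frac{2\sigma^2f}{\hat\Delta_{i,j}^2}\in(0,\infty].$$
2. *Plan.* Set $\hat N_{\hat{\mathbf a}}=\infty$. Choose the other $\hat N_{\mathbf a}\ge0$ to minimize $\sum_{\mathbf a\ne\hat{\mathbf a}}\hat N_{\mathbf a}\hat\Delta_{\mathbf a}$ subject to
$$\sum_{\mathbf a:a_i=j}\hat N_{\mathbf a}=\hat N_{i,j}\quad\text{for all }(i,j).\tag{4}$$
3. *Success.* Call $\mathbf a$ *eligible* if $N_{\mathbf a}\le\hat N_{\mathbf a}$. As long as rounds remain and the *drift test* $\max_{i,j}|\bar\mu_{i,j}[N_{i,j}]-\tilde\mu_{i,j}|\le2\epsilon_T$ passes, pull an eligible vector with the fewest pulls.
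4. *Recovery.* If the test fails, run `F-UCB` from scratch for the remaining rounds.

**Remark 5.1** (About the Plan). Step 2 is the estimated LP in the equality form that Mussi et al. (2024) use. Their pseudocode leaves three details open, and our proof covers the following choices.

- Any minimizer may be used.
- Negative estimates may be kept or replaced by $0$ in $\hat\Delta_{\mathbf a}$. With the second choice, Theorem 3.2 shows that their sorted schedule is a minimizer.
- If a leader is tied, the LP has no finite solution, and any $[0,\infty]$-valued plan satisfying (4) may be used. For example, for $j\ne\hat a_i$, assign $\hat N_{i,j}$ to the vector obtained from $\hat{\mathbf a}$ by putting $j$ in position $i$.

**Theorem 5.1** (Instance-Dependent Regret of `F-Track`). *For every FRB $\boldsymbol\nu$ as in Section 2, `F-Track` with the parameters (3) satisfies*

$$\lim_{T\to\infty}\frac{\mathbb E[R_T]}{\log T}=\underline C(\boldsymbol\nu).$$

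*Proof Sketch.* With probability tending to one, all estimates are accurate. The data of the LP are then correct up to a factor $1+o(1)$, and hence so is the cost of the plan. On the remaining event, any $\mathcal O(\log T)$ bound suffices. Put $w(n)=\sqrt{2\sigma^2f/n}$. Whenever the success phase pulls a vector $\mathbf a$ with $N_{\mathbf a}\ge1$,

$$\tilde\mu_{i,j}+w(N_{i,j})\le\tilde\mu_{i,a_i}+2w(N_{\mathbf a})\qquad\text{for all }(i,j).\tag{5}$$

Thus the pulled component nearly maximizes an upper confidence index, and the UCB argument gives the required bound. □

## 6. Discussion and Conclusions

The optimality of `F-Track` rests on two deterministic facts: the LP is stable under rescaling, and tracking its constraints is a form of optimism. The proof gives slightly more than the original statement. It shows that the limit exists, and it uses only

$$f\ge\log T,\qquad f/\log T\to1,\qquad g\ge\log\log T,\qquad\epsilon_T\to0.$$

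The theorem therefore also holds with the plain choice $f_T(\delta)=\log(1/\delta)$. Like the original, the result is asymptotic, and we have not optimized the lower-order terms.

## A. Additional Related Works

In this appendix, we place the proof among earlier analyses and credit the ideas it reuses.

**Tracking Lower Bounds** The warm-up, success, and recovery scheme is due to Lattimore & Szepesvári (2017), and Mussi et al. (2024) adapted it to FRBs. We keep the outline of their analyses: one event of probability $1-o(1)$ determines the constant, and another of probability $1-\mathcal O(1/T)$ keeps the regret logarithmic. Wu et al. (2015) and Combes et al. (2017) track an estimated program with forced exploration. Dong & Ma (2022) treat general model classes with a likelihood-ratio test. These three works analyze other algorithms and do not yield Theorem 5.1.

**Borrowed Techniques** Adding a fixed slack to a confidence width, so that a union bound converges, comes from Lattimore & Szepesvári (2020, Chapter 8). The chain of inequalities that turns optimism into a bound on pulls is that of Auer et al. (2002). Rescaling is a standard way to perturb an LP. Theorem 3.1 uses the change of measure of Lai & Robbins (1985). The proof of Theorem 3.2 adapts the layer-cake proof of the Hardy–Littlewood inequality (Lieb & Loss, 2001, Chapter 3). We have not seen (5) used to analyze a tracking rule.

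### A.1. Comparison of the Proofs

The only earlier proof of Theorem 5.1 that we know is that of Mussi et al. An extended version (Mussi et al., 2025) adds best-arm identification. We have not consulted its proofs, and Table 1 refers to the conference version.

*Table 1. The steps of the two proofs.*

| Step | Mussi et al. (2024) | This work |
|---|---|---|
| Accurate warm-up | Rearrangement inequality, then stability of two levels of sorting (their Theorem 3.4 and Eqs. 108–134) | One chain of inequalities (Lemma B.2) |
| Inaccurate warm-up | Three cases (their Eqs. 135–157) | One chain of inequalities, from (5) |
| Concentration | An imported peeling bound (their Lemma C.1) | A geometric series (Lemma B.1) |
| Recovery | A second peeling argument and a second LP (their Theorem 4.2 and Corollary 4.3) | Lemma B.1 again |

## B. Proofs and Derivations

In this appendix, we prove the theorems (Section B.1) and the three lemmas they use (Section B.2). For $x\ge0$, define the events

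$$\begin{aligned}\mathcal G&=\big\{|\bar\mu_{i,j}[n]-\mu_{i,j}|\le\epsilon_T\ \text{ for all }(i,j)\text{ and }n\ge N_0\big\},\\ \mathcal H(x)&=\big\{|\bar\mu_{i,j}[n]-\mu_{i,j}|\le\sqrt{2\sigma^2x/n}+\Delta/4\ \text{ for all }(i,j)\text{ and }n\ge1\big\}.\end{aligned}$$

Lemma B.1 shows that $\mathbb P(\mathcal G^c)\to0$ and $\mathbb P(\mathcal H(x)^c)\le Be^{-x}$, where $B=64K\sigma^2/\Delta^2$.

### B.1. Proofs of the Theorems

**Proof of Theorem 3.1.** Fix $(i,j)\in\mathcal S$ and a small $\gamma>0$. Let $\mathbb P'$ be the law of the interaction when $\mu_{i,j}$ is raised to $\mu_i^*+\gamma$. We use two standard facts (Lattimore & Szepesvári, 2020, Theorem 14.2 and Lemma 15.1): for every event $E$ of the interaction,

$$\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')},\qquad\mathrm{KL}(\mathbb P,\mathbb P')=\mathbb E[N_{i,j}(T)]\frac{(\Delta_{i,j}+\gamma)^2}{2\sigma^2}.$$

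Take $E=\{N_{i,j}(T)>T/2\}$. The regret is $\Omega(T)$ on $E$ in the original instance, and on $E^c$ in the modified one. By consistency, $\mathbb P(E)+\mathbb P'(E^c)=o(T^{p-1})$ for every $p>0$. Taking logarithms and letting $p,\gamma\to0$ gives $\liminf_T\mathbb E[N_{i,j}(T)]/\log T\ge\ell^*_{i,j}$.

So, for any $\lambda<1$ and all large $T$, the numbers $\mathbb E[N_{\mathbf a}(T)]/\log T$ are feasible for the demands $\lambda\ell^*$. Hence $\mathbb E[R_T]/\log T\ge V(\lambda\ell^*)=\lambda\underline C$. □

**Proof of Theorem 3.2.** Let $Q=\prod_i[0,\mu_i^*]$. For $u\in Q$, put $F_i(u_i)=\sum_{j:\mu_{i,j}<u_i}\ell_{i,j}$. The gap $\Delta_{\mathbf a}$ is the volume of $Q\setminus\prod_i[0,\mu_{i,a_i}]$. Therefore every feasible $L$ satisfies

$$\sum_{\mathbf a\ne\mathbf a^*}L_{\mathbf a}\Delta_{\mathbf a}=\int_Q\sum_{\mathbf a\ne\mathbf a^*}L_{\mathbf a}\mathbf 1\{\exists i:\mu_{i,a_i}<u_i\}\,\mathrm du\ \ge\int_Q\max_iF_i(u_i)\,\mathrm du.$$

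For the sorted schedule, the middle integrand is the length of $\bigcup_i[0,F_i(u_i))$, so equality holds. □

**Proof of Theorem 4.1.** Suppose that $\mathcal H(\frac\alpha2\log t)$ holds and that round $t\le T$ selects $(i,j)\in\mathcal S$ with $N_{i,j}\ge1$.¹ Then

$$\mu_i^*-\frac\Delta4\le U_{i,a_i^*}\le U_{i,j}\le\mu_{i,j}+2\sigma\sqrt{\frac{\alpha\log T}{N_{i,j}}}+\frac\Delta4,$$

so $N_{i,j}\le16\alpha\sigma^2\Delta^{-2}\log T$. Each round costs at most $1$, so the expected regret is at most

$$K\big(1+16\alpha\sigma^2\Delta^{-2}\log T\big)+B\sum_{t\ge1}t^{-\alpha/2}=\mathcal O(\log T).\qquad\square$$

¹ Mussi et al. (2024) also write the rule as maximizing $\prod_iU_{i,a_i}$. Once every component has been tried, the two forms agree on this event: all indices are at least $-\Delta/4$, and $U_{i,a_i^*}\ge3\Delta/4$ because $\mu_i^*\ge\Delta$.

**Proof of Theorem 5.1.** Take $T$ large enough that $T_0<T$ and $2\epsilon_T\le\Delta/12$. Note that $T_0=o(\log T)$.

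**Part 1: Regret on $\mathcal G$.** All estimates in this part are uniform over $\mathcal G$. From the end of the warm-up onward, every empirical mean is within $\epsilon_T$ of its true value. So the drift test never fails, the leaders are unique, and $\hat{\mathbf a}=\mathbf a^*$.

The ratios $\hat\Delta_{i,j}/\Delta_{i,j}$ for $(i,j)\in\mathcal S$ and $\hat\Delta_{\mathbf a}/\Delta_{\mathbf a}$ for $\mathbf a\ne\mathbf a^*$ tend to $1$, because $\epsilon_T\to0$. Lemma B.2, with $\hat\ell_{i,j}=\hat N_{i,j}/f$ and $\hat L_{\mathbf a}=\hat N_{\mathbf a}/f$, then gives

$$\sum_{\mathbf a\ne\mathbf a^*}\hat N_{\mathbf a}\Delta_{\mathbf a}=(\underline C+o(1))\log T.$$

In particular, $\hat N_{\mathbf a}=\mathcal O(\log T)$ for $\mathbf a\ne\mathbf a^*$. For these vectors and large $T$, we claim that

$$\hat N_{\mathbf a}\le N_{\mathbf a}(T)\le\hat N_{\mathbf a}+T_0+1.$$

The upper bound holds because only eligible vectors are pulled after the warm-up. It leaves $T-\mathcal O(\log T)$ pulls to $\mathbf a^*$. At the last of these, $\mathbf a^*$ has more pulls than any other vector, so no other vector is eligible. This gives the lower bound.

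Thus $R_T=(\underline C+o(1))\log T$ on $\mathcal G$. Since $\mathbb P(\mathcal G)\to1$,

$$\mathbb E[R_T\mathbf 1_{\mathcal G}]=(\underline C+o(1))\log T.\tag{6}$$

**Part 2: Regret of the success phase on $\mathcal H(f)$.** In a success round the drift test has just passed. Hence, for all $(i,j)$,

$$|\tilde\mu_{i,j}-\mu_{i,j}|\le2\epsilon_T+w(N_{i,j})+\Delta/4\le w(N_{i,j})+\Delta/3.$$

Suppose the round pulls $\mathbf a\ne\mathbf a^*$ with $N_{\mathbf a}\ge1$, and choose $i$ with $a_i\ne a_i^*$. Inequality (5), proved in Lemma B.3, and $N_{i,a_i}\ge N_{\mathbf a}$ give

$$\mu_i^*-\frac\Delta3\ \le\ \tilde\mu_{i,a_i^*}+w(N_{i,a_i^*})\ \le\ \tilde\mu_{i,a_i}+2w(N_{\mathbf a})\ \le\ \mu_{i,a_i}+3w(N_{\mathbf a})+\frac\Delta3.$$

So $w(N_{\mathbf a})\ge\Delta/9$, that is, $N_{\mathbf a}\le162\sigma^2f/\Delta^2$. On $\mathcal H(f)$, the success phase therefore costs at most $|\mathcal A|(1+162\sigma^2f/\Delta^2)=\mathcal O(\log T)$.

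**Part 3: Regret outside $\mathcal G$.** By Part 1, recovery starts with probability at most $\mathbb P(\mathcal G^c)$. Given the history up to its start, it runs on fresh samples, so Theorem 4.1 bounds its conditional expected regret. Summing over the three phases,

$$\mathbb E[R_T\mathbf 1_{\mathcal G^c}]\le\underbrace{T_0}_{\text{warm-up}}+\underbrace{\mathcal O(\log T)\,\mathbb P(\mathcal G^c)+T\,\mathbb P(\mathcal H(f)^c)}_{\text{success}}+\underbrace{\mathcal O(\log T)\,\mathbb P(\mathcal G^c)}_{\text{recovery}}.$$

This is $o(\log T)$, because $\mathbb P(\mathcal G^c)\to0$ and $T\,\mathbb P(\mathcal H(f)^c)\le TBe^{-f}\le B$. Adding (6) proves the theorem. □

### B.2. Technical Lemmas

**Lemma B.1** (Concentration). *We have $\mathbb P(\mathcal H(x)^c)\le Be^{-x}$ for all $x\ge0$, and $\mathbb P(\mathcal G^c)\to0$.*

*Proof.* Apply (1) and a union bound, using $(p+q)^2\ge p^2+q^2$ for $p,q\ge0$ and $\sum_{n\ge1}e^{-ny}\le1/y$ for $y>0$:

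$$\begin{aligned}\mathbb P(\mathcal H(x)^c)&\le2K\sum_{n\ge1}e^{-x-n\Delta^2/(32\sigma^2)}\le Be^{-x},\\ \mathbb P(\mathcal G^c)&\le2K\sum_{n\ge N_0}e^{-ng/N_0}\le2Ke^{-g}(1+N_0/g).\end{aligned}$$

The last expression tends to zero because $g\ge\log\log T$ and $N_0=\lceil\sqrt{\log T}\rceil$. □

**Lemma B.2** (Rescaling the LP). *Let $\lambda\ge1$. Suppose that $\hat\ell_{i,j}/\ell^*_{i,j}$ and $\hat\Delta_{\mathbf a}/\Delta_{\mathbf a}$ lie in $[1/\lambda,\lambda]$ for all $(i,j)\in\mathcal S$ and $\mathbf a\ne\mathbf a^*$. Let $\hat L$ minimize $\sum_{\mathbf a\ne\mathbf a^*}L_{\mathbf a}\hat\Delta_{\mathbf a}$ among the $L\ge0$ that meet the demands $\hat\ell$ exactly. Then*

$$\underline C/\lambda\le\sum_{\mathbf a\ne\mathbf a^*}\hat L_{\mathbf a}\Delta_{\mathbf a}\le\lambda^3\underline C.$$

*Proof.* Let $L$ attain $V(\hat\ell)$. We may assume that it meets the demands exactly. Indeed, any excess at $(i,j)$ can be moved from vectors with $a_i=j$ to the same vectors with $a_i^*$ in position $i$, dropping mass that reaches $\mathbf a^*$. This affects no other constraint and does not raise the cost. Hence $L$ is a competitor of $\hat L$. By monotonicity and homogeneity of $V$,

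$$\frac{\underline C}\lambda\le V(\hat\ell)\le\sum\hat L_{\mathbf a}\Delta_{\mathbf a}\le\lambda\sum\hat L_{\mathbf a}\hat\Delta_{\mathbf a}\le\lambda\sum L_{\mathbf a}\hat\Delta_{\mathbf a}\le\lambda^2V(\hat\ell)\le\lambda^3\underline C.\qquad\square$$

**Lemma B.3** (Tracking Is Optimistic). *For any plan satisfying (4), inequality (5) holds whenever the success phase pulls a vector $\mathbf a$ with $N_{\mathbf a}\ge1$.*

*Proof.* The function $w$ is decreasing and, with $w(\infty)=0$, satisfies $w(\hat N_{i,j})=\hat\Delta_{i,j}$.

Fix $(i,j)$. If some vector $\mathbf b$ with $b_i=j$ is eligible, then $N_{i,j}\ge N_{\mathbf b}\ge N_{\mathbf a}$. If none is, then $N_{i,j}\ge\hat N_{i,j}$ by (4). Either way, $w(N_{i,j})\le\hat\Delta_{i,j}+w(N_{\mathbf a})$.

Since $\mathbf a$ is eligible, $N_{\mathbf a}\le\hat N_{\mathbf a}\le\hat N_{i,a_i}$, and so $\hat\Delta_{i,a_i}\le w(N_{\mathbf a})$. Combining the two bounds,

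$$\tilde\mu_{i,j}+w(N_{i,j})\le\tilde\mu_{i,\hat a_i}+w(N_{\mathbf a})\le\tilde\mu_{i,a_i}+2w(N_{\mathbf a}).\qquad\square$$
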